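# A short proof of Tardella's theorem on convex submodular minimization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

Submodularity can greatly reduce the cost of imposing bounds on the variables of a convex minimization problem. For a continuously differentiable, convex and submodular function $f$ on $\mathbf R^n$, Tardella [6, section 4] gave two algorithms with the following properties.

- Under finite lower bounds alone, **Convsubmod1** finds the least minimum point, or detects that there is none, in at most $n$ iterations. Each iteration is an unconstrained minimization.
- Under finite lower and upper bounds, **Convsubmod2** finds the greatest minimum point in at most $n$ iterations. Each iteration is a minimization under lower bounds alone.

His conclusion is that $n^2$ unconstrained minimizations suffice. The proof uses off-diagonal antitonicity of the gradient, a least-element theorem for variational inequalities quoted from the literature, and a chain of auxiliary results (propositions 2.2 and 4.1, lemmas 4.2–4.4 and 4.6).

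We derive both statements from one lemma. It uses only the submodular inequality, the gradient inequality for convex functions, and the existence of a minimum on a compact set. The idea is to carry through the induction a property of the whole set of minimum points of a subproblem: all of them lie strictly above the lower bounds that have been dropped. As a result, any minimum point may be used at each iteration. This also removes the uniqueness assumption under which the two algorithms are nested in [6].

The method of releasing bounds is due to Chandrasekaran [2], for linear complementarity problems with a Z-matrix. Tamir [5] extended it to nonlinear maps and Pang [4] treated the linear case with two-sided bounds. Related iteration bounds for linear obstacle problems appear in [1]. For quadratics with a positive definite M-matrix, strict positivity of the released variables is proved in [3, proposition 2] through the convergence of the projected gradient method. Our use of the submodular inequality is the standard one of Topkis [7]. It also occurs in [6], as does the device of perturbing the released variables. The contribution of this note is the proof, which relies on no result from these works.

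Section 2 contains the whole argument. In section 3 we read off Tardella's statements, and in section 4 we discuss infinite bounds and the convexity assumption.

We write $N=\{1,\dots,n\}$. The symbols $x\wedge y$ and $x\vee y$ denote the componentwise minimum and maximum, and inequalities between vectors are componentwise. Further, $[\ell,u]=\{x\in\mathbf R^n:\ell\le x\le u\}$, $x_J$ is the subvector of $x$ indexed by $J\subset N$, $e_i$ is the $i$-th unit vector, and $f_i$ is the $i$-th partial derivative of $f$. Throughout, $f:\mathbf R^n\to\mathbf R$ is differentiable, convex and submodular, the last meaning that

$$f(p\wedge y)+f(p\vee y)\le f(p)+f(y)\qquad\text{for all } p,y\in\mathbf R^n. \tag{1}$$

We mostly use (1) through the following immediate consequence:

$$\text{if $y$ minimizes $f$ on a set containing $p\vee y$, then } f(p\wedge y)\le f(p). \tag{2}$$

## 2. Minimizing a convex submodular function by releasing bounds

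Let $\ell\in\mathbf R^n$ and $\ell_i<u_i\le+\infty$ for every $i$. (A variable with $\ell_i=u_i$ is a constant and may be deleted.) We study the problem

$$\min f(x)\qquad\text{s.t.}\qquad x\in X=[\ell,u]. \tag{3}$$

For $J\subset N$, let $M_J$ be the set of minimum points of $f$ on

$$Y_J=\{y\in\mathbf R^n: y\le u,\ y_J=\ell_J\}.$$

The set $Y_J$ is closed under $\wedge$ and $\vee$, and it imposes no lower bound on the variables outside $J$.

Algorithm **Release**

*Step 0:* Set $x=\ell$.

*Step 1:* Set $J=\{i:x_i=\ell_i\}$ and $A=\{i\in J:f_i(x)\ge0\}$. If $A=J$, return $x$.

*Step 2:* If $M_A=\emptyset$, report that (3) has no solution and stop. Otherwise replace $x$ by any point of $M_A$ and go to step 1.

An iteration is an execution of step 2.

**Definition 2.1**

A set $J\subset N$ is *admissible* if $y_i>\ell_i$ for every $y\in M_J$ and every $i\notin J$. In particular, $M_J\subset X$ for such a set.

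**Lemma 2.1**

*Let $J$ be admissible, let $x\in M_J$, and put $A=\{i\in J:f_i(x)\ge0\}$. Then*

*(i) If $A=J$, then $x$ solves (3).*

*(ii) $A$ is admissible.*

*(iii) If (3) has a solution, then $M_A\ne\emptyset$.*

**Proof**

Let $w\le u$ satisfy $w_i\ge\ell_i$ for $i\in A$ and $w_i\le\ell_i$ for $i\in J\setminus A$. Then $f_i(x)(w_i-x_i)\ge0$ for every $i$. For $i\in J$ this is the definition of $A$, and for $i\notin J$ it is the first order condition for $x$ on $Y_J$. By convexity,

$$f(w)\ge f(x). \tag{4}$$

In particular,

$$f(x\wedge y)\ge f(x)\qquad\text{for every } y\in Y_A. \tag{5}$$

(i) We have $x\in X$, and when $A=J$ inequality (4) applies to every $w\in X$.

(ii) Let $y\in M_A$. By (2), $f(p\wedge y)\le f(p)$ for every $p\in Y_A$. Suppose that $y_i\le\ell_i$ for some $i\in J\setminus A$. Since $f_i(x)<0$, for small $t>0$ the point $p=x+te_i$ lies in $Y_A$ and satisfies $f(p)<f(x)$. But $p\wedge y=x\wedge y$, so

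$$f(x\wedge y)\le f(p)<f(x),$$

contrary to (5). Hence $y_i>\ell_i$ for $i\in J\setminus A$, and so $x\wedge y\in Y_J$. Taking $p=x$ now shows that $x\wedge y\in M_J$. As $J$ is admissible, $y_i\ge(x\wedge y)_i>\ell_i$ for $i\notin J$ as well.

(iii) Let $z$ solve (3). Given $y\in Y_A$, put $p=x\vee y\in X\cap Y_A$. Then

$$f(p\wedge z)\le f(p)\le f(y),$$

where the first inequality follows from (2) and the second from (1) and (5). The point $p\wedge z$ lies in the compact set $Y_A\cap[\ell,z]$, which does not depend on $y$. A minimum point of $f$ on this set therefore belongs to $M_A$. ❑

**Proposition 2.2**

*Whatever points are chosen in step 2, algorithm **Release** finds a solution of (3), or correctly reports that there is none, in at most $n$ iterations. Each nonempty set $M_A$ met in step 2 has a least element. If that element is always chosen, the point returned is the least solution of (3).*

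**Proof**

The set $N$ is admissible and $M_N=\{\ell\}$. By (ii) and induction, at every execution of step 1 the set $J$ is admissible and $x\in M_J$, and each iteration replaces $J$ by its proper subset $A$. So there are at most $n$ iterations, and the answer is correct by (i) and (iii).

A nonempty $M_A$ met in step 2 is closed and bounded below by $\ell$, so it has a point with the smallest sum of coordinates. By (2), $M_A$ is closed under $\wedge$, so this point is its least element. Finally, let the returned point $x$ be the least element of $M_J$, and let $z$ solve (3). Then $x\wedge z\in Y_J$, and $f(x\wedge z)\le f(x)$ by (2). Hence $x\wedge z\in M_J$, and therefore $x\le z$. ❑

## 3. One-sided and two-sided bounds

If $u_i=+\infty$ for every $i$, then step 2 is an unconstrained minimization in the $n-|A|$ variables outside $A$. With least elements chosen, **Release** is then exactly **Convsubmod1**. Proposition 2.2 thus gives Tardella's first statement, which follows lemma 4.4 of [6] and is printed there as proposition 3.5.

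**Corollary 3.1**

*For $\ell\in\mathbf R^n$, algorithm **Convsubmod1** finds the least minimum point of $f$ on $\{x:x\ge\ell\}$, or detects that the minimum is not attained, in at most $n$ iterations.*

Now let $\ell,u\in\mathbf R^n$. The function $x\mapsto f(-x)$ is again differentiable, convex and submodular, so we may run **Release** for it on $[-u,-\ell]$. In the original variables, this run starts at $x=u$ and computes

$$J=\{i:x_i=u_i\},\qquad A=\{i\in J:f_i(x)\le0\}.$$

It stops if $A=J$, and otherwise replaces $x$ by a solution of

$$\min f(y)\qquad\text{s.t.}\qquad y\ge\ell,\quad y_A=u_A. \tag{6}$$

Since $X$ is compact, (3) has a solution, and by proposition 2.2 so does every problem (6) that arises. The reflection turns least elements into greatest ones. With greatest elements chosen, this run is exactly **Convsubmod2**: the test $(x_i-\ell_i)f_i(x)\le0$ used in [6] reduces on $J$ to $f_i(x)\le0$. We obtain his second statement [6, proposition 4.7].

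**Corollary 3.2**

*For $\ell,u\in\mathbf R^n$, algorithm **Convsubmod2** finds the greatest solution of (3) in at most $n$ iterations.*

To nest the two algorithms as they stand, the greatest solution of (6) must coincide with the least one, and this is why [6] assumes uniqueness at that point. Proposition 2.2 makes the assumption unnecessary for finding a solution.

**Corollary 3.3**

*For $\ell,u\in\mathbf R^n$, a solution of (3) can be found with at most $n(n+1)/2\le n^2$ unconstrained minimizations of $f$, each with some variables fixed at their bounds. Each minimization may return any of its minimum points.*

**Proof**

Problem (6) has lower bounds only, in $d=n-|A|$ variables, and the restriction of $f$ to these variables is differentiable, convex and submodular. So **Release** solves (6) with at most $d$ unconstrained minimizations, and the outer run accepts whichever solution is found. The values of $d$ increase strictly from one outer iteration to the next. The total is therefore at most $1+2+\dots+n$. ❑

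For quadratic $f$, each unconstrained minimization is a linear system. Its solution set, if nonempty, is an affine space that is bounded below, and hence is a single point. This gives $O(n^4)$ arithmetic operations under lower bounds alone, as in [6], and $O(n^5)$ under finite two-sided bounds.

## 4. Final remarks

For rectangles with other patterns of infinite bounds, [6] assumes that finite points $z,w\in X$ are known which bound every solution from below and from above. The same reduction applies here. We minimize $f$ on $[z,w]$ and test the first order conditions for $X$ at the resulting point. If they hold, the point is a solution. If they fail, or if $[z,w]$ is empty, there is no solution.

Such points are not needed if every unconstrained minimization that is called for attains its minimum, as happens when $f$ is coercive. In this case allow $\ell_i=-\infty$, and start **Release** from a point of $M_{J_0}$, where $J_0=\{i:\ell_i>-\infty\}$. The set $J_0$ is trivially admissible, and the proofs of (i) and (ii) in lemma 2.1 are unchanged. At each level of the nested procedure the subproblems still have distinct dimensions, so corollary 3.3 holds on any nonempty rectangle under this proviso. The proviso is not automatic. The convex submodular function $(\max\{0,e^{x_2}-x_1\})^2$ attains its minimum on the half-plane $x_1\ge0$, but not on the line $x_1=0$.

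Convexity entered the proof of proposition 2.2 only in (4), through the implication

$$\nabla f(x)^T(w-x)\ge0\ \Longrightarrow\ f(w)\ge f(x).$$

Proposition 2.2 and corollaries 3.1–3.3 therefore hold for every differentiable pseudoconvex submodular function. Semistrict quasiconvexity, suggested at the end of section 4 of [6], is not enough. For $f(x)=-x^3$ on $[0,+\infty)$, **Convsubmod1** stops at $0$, which is not a minimum point.
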